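# High-Order Flow Matching in High Dimension: Dimension-Free Regularity and a Sharp Order Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order flow matching seeks longer sampling steps by learning $K$ time derivatives of the generative trajectory. We determine how many derivatives are available when the dimension $d$ is large. For affine paths from an independent Gaussian source, and any boundedly supported target of total variance $V$, trajectories have $3/2$ derivatives in mean square, with bounds that depend on the target only through $V$. On the straight path, $N$ line segments approximate them with squared error $O(V/N^3)$.

The exponent is optimal. There is a target with $V\le d$ whose trajectories have mean squared distance $\Omega(d/n^3)$ from their best-fitting $n$-dimensional subspace, for all $n\le cd^{1/3}$. Hence no Taylor method of fixed order improves on the dimension-free local error $\delta^{3/2}$ at step size $\delta$. With exact fields, the existing $K$-order sampler attains this error, although its consistency constraint fails for every target other than a point mass.

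Finally, for exact fields on the straight path and a geometric grid, we bound the output density of this deterministic sampler from below at every point. This gives KL error $O(d\Lambda^2/N)$ to the early-stopped target for all $N\ge\Lambda\ge1$, where $\Lambda$ is the logarithmic range of signal-to-noise ratios.

## 1 Introduction

We give dimension-free error bounds for flow matching, together with a matching limit on what high-order methods can add. A flow matching model generates data by integrating a velocity field [Lipman et al., 2023, Liu et al., 2023]. In applications the dimension is in the thousands or millions, while the number of steps is in the tens. This has motivated models that also learn acceleration and higher derivatives [B. Chen et al., 2025, Cao et al., 2025].

Su et al. [2025] place these models in one framework with $K$ fields and a Taylor sampler. They leave three questions open. Does a larger $K$ reduce the number of evaluations? Do errors propagate stably? Can one drop the *consistency constraint*, which identifies the regressed fields with true derivatives of the flow?

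Existing theory says little in the regime where these questions arise. Bounds on high derivatives of the flow either assume regularity of the target or deteriorate with the dimension or the support radius. The total variation guarantees for deterministic samplers on general targets become informative only when the number of steps is a power of $d$. Our bounds need no smoothness of the target and remain informative when $d\to\infty$ with the number of steps fixed.

**Contributions.** The target has bounded support throughout.

- **Dimension-Free Regularity without Consistency.** The consistency constraint fails unless the target is a point mass (Proposition 3.1). We replace it by an inequality that always holds: the bending of trajectories over a time interval is paid for by the drop in denoising error over that interval (Theorem 3.1). It gives $3/2$ derivatives, and a time-averaged local error $O(\delta^{3/2})$ per coordinate for the $K$-order sampler (Theorem 3.2).

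- **A Sharp Order Barrier.** On the straight path, the worst-case squared error of approximating a trajectory with $n$ vectors has order $d/n^3$ for $2\le n\le cd^{1/3}$ (Theorems 4.1 and 4.2). Line segments attain this rate. Exact derivatives, adaptive step sizes and higher order do not improve it.

- **A Global Guarantee for Few Steps.** With exact fields, the deterministic sampler satisfies a pointwise density inequality, and its KL error per coordinate is $O(\Lambda^2/N)$ (Theorem 4.3). This is the rate known for stochastic samplers. To our knowledge, it is the first such bound for a deterministic sampler on general targets with $N\ll d$.

**Organization.** Section 2 fixes the setting. Section 3 proves regularity, and Section 4 gives the rates. Section 5 lists limitations. Related work is in Appendix A, and proofs are in Appendices B to E.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\xi\|=(\mathbb E|\xi|^2)^{1/2}$ for a random vector $\xi$. The letters $c,C$ denote positive universal constants. Logarithms are natural, and $\mathrm{TV}(p,p')=\int(p-p')_+$.

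## 2 Preliminaries

**Affine Conditional Flows.** Let $X\sim q$ and $Z\sim N(0,I_d)$ be independent. Put $X_t=\mu_tX+\sigma_tZ$ and $V=\|X-\mathbb EX\|^2$. The following assumption is in force throughout.

**Assumption 2.1.** We have $|X|\le R$ for some $R>0$. The coefficients are smooth on $[0,1)$, with $\mu_0=0$, $\sigma_0=1$ and $0<\sigma_t\le1$. The ratio $\tau_t=\mu_t/\sigma_t$ has positive derivative on $(0,1)$.

The *straight path* is $\mu_t=t$, $\sigma_t=1-t$. The radius $R$ enters no bound before Section 4.3.

**High-Order Flow Matching.** The population loss of Su et al. [2025] is minimized by the fields
$$u^k(x,t)=\mathbb E\big[\mu_t^{(k)}X+\sigma_t^{(k)}Z\mid X_t=x\big],\qquad k=1,\dots,K.$$
The trajectory $x_t$ solves $\dot x_t=u^1(x_t,t)$ with $x_0\sim N(0,I_d)$. The *$K$-order sampler* is
$$S^K_{t,\delta}(x)=x+\sum_{k=1}^K\frac{\delta^k}{k!}u^k(x,t).\tag{2.1}$$
The consistency constraint asks that $u^{k+1}=\partial_tu^k+(u^1\cdot\nabla)u^k$. It would make (2.1) the Taylor polynomial of the trajectory.

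**Signal-to-Noise Time.** All affine paths reduce to $Y_\tau=Z+\tau X$, whose density we denote by $p_\tau$. Let $m_\tau(y)$ and $\Sigma_\tau(y)$ be the mean and covariance of $X$ given $Y_\tau=y$. Put $g_\tau(y)=y-\tau m_\tau(y)$, the conditional mean of $Z$.

Differentiating the posterior gives $\nabla m_\tau=\tau\Sigma_\tau\succeq0$. So $m_\tau=\nabla\phi_\tau$ for a convex $R$-Lipschitz function $\phi_\tau$. The field $m$ is smooth, bounded, and Lipschitz in $y$ on bounded ranges of $\tau$. Define
$$\partial_\tau\psi_\tau=v_\tau:=m_\tau(\psi_\tau),\qquad\psi_0\sim N(0,I_d).$$
The marginalization theorem [Lipman et al., 2023] gives $\psi_\tau\sim p_\tau$, and differentiation gives $x_t=\sigma_t\psi_{\tau_t}$.

**Denoising Error.** Let $M(\tau)=\|X-m_\tau(Y_\tau)\|^2$. Then $M(0)=V$ and
$$\|v_\tau\|^2=\|X\|^2-M(\tau).\tag{2.2}$$
For $a<b$, let $Y'=\frac abY_b+\sqrt{1-a^2/b^2}\,Z'$ with a fresh Gaussian $Z'$. The pair $(X,Y')$ has the law of $(X,Y_a)$, so
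$$M(a)-M(b)=\|m_b(Y_b)-m_a(Y')\|^2\ge0.\tag{2.3}$$
We also use the I-MMSE identity $I(X;Y_\tau)=\int_0^\tau sM(s)\,ds$ [Guo et al., 2005].

**The DDIM Step.** Put $T_{a,b}(y)=y+(b-a)m_a(y)$. This is the DDIM step [Song et al., 2021] in our coordinates. It is the gradient of a $1$-strongly convex function, so it is a diffeomorphism with $1$-Lipschitz inverse.

Write $y=x/\sigma_t$, $a=\tau_t$ and $b=\tau_{t+\delta}$. Then
$$S^K_{t,\delta}(x)=\mu^{[K]}m_a(y)+\sigma^{[K]}g_a(y),\qquad \sigma_{t+\delta}T_{a,b}(y)=\mu_{t+\delta}m_a(y)+\sigma_{t+\delta}g_a(y),\tag{2.4}$$
where $\mu^{[K]},\sigma^{[K]}$ are the degree-$K$ Taylor polynomials at $t$, evaluated at $t+\delta$. The two steps therefore coincide when $\mu,\sigma$ are polynomials of degree at most $K$. This includes the straight path for every $K\ge1$.

## 3 Dimension-Free Regularity of the Flow

We first show that the consistency constraint cannot be assumed. We then prove a substitute and use it to bound the local error.

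### 3.1 Failure of the Consistency Constraint

**Proposition 3.1** (Consistency Defect). For $t\in(0,1)$,
$$\ddot x_t-u^2(x_t,t)=\sigma_t\dot\tau_t^2\,\partial_\tau v_\tau\big|_{\tau=\tau_t}.$$
If the defect vanishes almost surely on some time interval, then $q$ is a point mass.

*Proof.* See Appendix B.1. □

The defect enters the error of (2.1) at order $\delta^2$, however large $K$ is. Moreover, Theorem 4.2 will show that $\partial_\tau v_\tau$ has no dimension-free bound per coordinate. We therefore avoid differentiating $v$.

### 3.2 An Action Inequality

**Theorem 3.1** (Action Inequality). Let $0\le a<b$, $h=b-a$ and $\bar v=(\psi_b-\psi_a)/h$. Then $\|\bar v\|\ge\|v_a\|$, and
$$\int_a^b\|v_\tau-\bar v\|^2d\tau+\frac1h\big\|\psi_a-T_{a,b}^{-1}(\psi_b)\big\|^2\le\int_a^b\big(M(a)-M(\tau)\big)d\tau.\tag{3.1}$$

*Proof.* See Appendix B.2. □

The right side is at most $h(M(a)-M(b))$. These drops sum to at most $V$ over disjoint intervals, which is why the dimension disappears.

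The second term on the left gives a global statement at once.

**Corollary 3.1** (Backward Stability). Let $G$ be the composition of the DDIM steps on any grid $\tau_0<\dots<\tau_N$, with spacings $h_i$. Then
$$\|G^{-1}(\psi_{\tau_N})-\psi_{\tau_0}\|^2\le V\sum_ih_i^2.$$

*Proof.* Each inverse step is $1$-Lipschitz. By (3.1), step $i$ adds an error of at most $h_i\sqrt{M(\tau_i)-M(\tau_{i+1})}$. Sum and apply Cauchy–Schwarz. □

### 3.3 Local Error of the $K$-Order Sampler

**Theorem 3.2** (Regularity of Order $3/2$).

(a) For every $h>0$,
$$\int_0^\infty\|v_{\tau+h}-v_\tau\|^2d\tau\le6Vh.$$

(b) Suppose $A^{-1}\le\dot\tau_t\le A$ on $[t_0,t_1]\subset[0,1)$. Put $A_K=\sup|\mu^{(K+1)}|+\sup|\sigma^{(K+1)}|$ over this interval. For $K\ge1$ and $0<\delta<t_1-t_0$,
$$\Big(\int_{t_0}^{t_1-\delta}\|x_{t+\delta}-S^K_{t,\delta}(x_t)\|^2dt\Big)^{1/2}\le2A^2\sqrt V\,\delta^{3/2}+\frac{A_K\delta^{K+1}}{(K+1)!}\max\{\|X\|,\sqrt d\}.$$

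*Proof.* See Appendix B.3. □

**Remark 3.1** (Comparison with Stochastic Samplers). Along the reverse SDE the denoiser is a martingale. Its squared increments have mean $M(\tau)-M(\tau+h)$, whose integral is at most $Vh$. The deterministic flow has no such martingale, yet it obeys the same bound up to a factor of six.

## 4 Sharp Rates for High-Order Flow Matching

This section concerns the straight path. We treat trajectories in Sections 4.1 and 4.2, and the output distribution in Section 4.3.

### 4.1 Trajectory Approximation

A solver that evaluates $n-1$ vector fields, and combines them linearly with the initial point, stays in an $n$-dimensional subspace. This suggests a measure of difficulty that does not refer to any particular solver.

**Definition 4.1** (Trajectory Width). Let
$$\mathcal W_n(q)=\mathbb E\inf_{\dim U\le n}\int_0^1\operatorname{dist}(x_t,U)^2dt.$$
The infimum is over linear subspaces, chosen separately for each trajectory.

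Equivalently, $\mathcal W_n$ is the expected energy left after the top $n$ uncentered principal components of a trajectory are removed.

**Theorem 4.1** (Approximation by Line Segments). Let $t_i=1-(1-i/N)^3$ for $0\le i\le N$. There is a continuous curve $\tilde x$, affine on each $[t_i,t_{i+1}]$ and equal to $x$ at $t_0,\dots,t_{N-1}$, such that
$$\int_0^1\|x_t-\tilde x_t\|^2dt\le\frac{CV}{N^3}.$$
Consequently $\mathcal W_n(q)\le CV/n^3$ for all $n\ge2$.

*Proof.* See Appendix C. □

D. Chen et al. [2024] observe that sampling trajectories of image models lie near subspaces of very low dimension. Theorem 4.1 shows that cubic decay of the residual holds for every target.

### 4.2 The Order Barrier

**Theorem 4.2** (Matching Lower Bound). For every $d$ there is a finitely supported $q$ with $|X|\le\sqrt d$ such that, for all integers $1\le n\le cd^{1/3}$,
$$\mathbb E\inf_{\dim U\le n}\int_{1/2}^{2/3}\operatorname{dist}(x_t,U)^2dt\ge\frac{cd}{n^3}.$$
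Hence $\sup_{|X|\le\sqrt d}\mathcal W_n(q)\asymp d/n^3$ for $2\le n\le cd^{1/3}$.

*Proof.* See Appendix D. □

A curve made of $N$ polynomial pieces of degree $K$ spans at most $n=N(K+1)$ dimensions. In the range of Theorem 4.2, it can beat $n$ line segments by at most a constant factor. This holds even if its knots and coefficients are chosen with knowledge of the whole trajectory.

Call $S$ a *$K$-term method* if, for each $(t,x)$, the points $S_{t,\delta}(x)$ lie in a subspace of dimension at most $K+1$ as $\delta$ varies. The method may depend on $q$. Examples are (2.1) and the Taylor polynomial with exact derivatives.

**Corollary 4.1** (Order Barrier). Fix $K$ and $s>3/2$. There is no finite $A$ such that every target with $|X|\le\sqrt d$, in every dimension $d$, admits a $K$-term method with
$$\int_{1/4}^{2/3}\|x_{t+\delta}-S_{t,\delta}(x_t)\|^2dt\le A\,d\,\delta^{2s}\qquad\text{for all }0<\delta\le1/4.$$
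The sampler (2.1) satisfies such a bound with $s=3/2$.

*Proof.* See Appendix D.3. □

Repairing the consistency constraint would therefore leave the dimension-free order unchanged.

### 4.3 Distribution Error

Let $\tau_i=\tau_0\rho^i$ for $0\le i\le N$, with $\tau_0>0$ and $\rho>1$. Put $\kappa=1-1/\rho$. Run
$$y_0\sim N(0,I_d),\qquad y_{i+1}=T_{\tau_i,\tau_{i+1}}(y_i).$$
By (2.4), this is the $K$-order sampler for any $K$, up to rescaling.

Let $\hat p$ be the density of $y_N$, and let $p=p_{\tau_N}$. Up to the same rescaling, $p$ is the early-stopped target, namely the law of $X+Z/\tau_N$.

**Theorem 4.3** (Pointwise Density Bound). For every $y\in\mathbb R^d$,
$$\log\frac{p(y)}{\hat p(y)}\le2(\rho-1)\log\frac1{(2\pi)^{d/2}p(y)}+\frac{\tau_0^2R^2}{\kappa}.\tag{4.1}$$
In particular, take $\tau_0=\sqrt d/(NR)$ and put $\Lambda=\log(\tau_N/\tau_0)$. If $1\le\Lambda\le N$, then
$$\max\{\mathrm{KL}(p\,\|\,\hat p),\ \mathrm{TV}(p,\hat p)\}\le\frac{10\,d\,\Lambda^2}{N}.\tag{4.2}$$

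*Proof.* See Appendix E. □

When $R=O(\sqrt d)$, the bound on $\mathrm{KL}/d$ is dimension-free. Inequality (4.1) says more: up to explicit factors, $\hat p$ dominates $p^{2\rho-1}$ everywhere, including on rare modes.

The proof also tracks errors in the field.

**Proposition 4.1** (Additive Error Propagation). Replace each $m_{\tau_i}$ by the gradient $\hat m_i$ of a convex $C^2$ function, and put $\hat g_i(y)=y-\tau_i\hat m_i(y)$. Then (4.1) holds with $\sum_{i<N}\mathcal E_i(y_i)$ added to its right side. Here $(y_i)$ is the unique sampler path ending at $y$, and
$$\mathcal E_i=\frac{(2\rho-1)\kappa}2\big(|\hat g_i|^2-|g_{\tau_i}|^2\big)+(\tau_{i+1}-\tau_i)\operatorname{div}(\hat m_i-m_{\tau_i}).$$

*Proof.* See Appendix E. □

## 5 Discussion, Limitation, and Open Question

Our results address the three questions of Su et al. [2025] in the high-dimensional regime. The consistency constraint is false, but the sampler attains the best dimension-free local order without it. Raising $K$ does not improve worst-case trajectory approximation. For gradients of convex potentials, field errors enter the density bound additively, with no exponential factor.

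Three limitations should be kept in mind.

1. **The barrier concerns trajectories.** It is a worst-case statement and does not bound the error of the final distribution from below. It does not apply to distilled one-step generators, and high order can help on regular targets or with very small steps. We do not prove that (4.2) is sharp.
2. **The range of the barrier may not be optimal.** We do not know whether the rate $d/n^3$ persists beyond $n\asymp d^{1/3}$.
3. **Estimation is not analyzed.** The residuals in Proposition 4.1 involve a divergence and are evaluated on sampler paths. We do not bound them by the training loss.

## 6 Concluding Remarks

Flow matching trajectories have exactly $3/2$ derivatives uniformly in the dimension. The upper bound comes from convexity of the denoiser's potential and monotonicity of the denoising error. The lower bound comes from targets with many sharp denoising transitions. The same convexity gives the deterministic sampler a global KL guarantee at step counts far below the dimension.

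# Appendix

## A Related Work

**Regularity and High-Order Samplers.** Huang et al. [2025] and Li et al. [2025] prove high-order convergence with step counts polynomial in $d$. Gatmiry et al. [2026] obtain step counts governed by the squared ratio of support radius to noise level. Stéphanovitch [2026] obtains error $\widetilde O(\sqrt d/N)$ for weakly log-concave targets.

For general targets, [DFR] bounds Taylor coefficients of every order, and [SQC] uses derivative bounds along the flow to build samplers. Theorem 4.2 shows that bounds of this kind must lose a dimension-dependent factor beyond order $3/2$. The obstruction in Proposition 3.1 is closely related to the straightness condition of Tsimpos and Marzouk [2025].

**Convergence in Distribution.** Benton et al. [2024] and Conforti et al. [2025] prove KL error $\widetilde O(d/N)$ for stochastic samplers. The closest work to Theorem 4.3 is Li et al. [2024]. They track density ratios along a deterministic sampler and obtain total variation error $\widetilde O(d/N)$, with learned scores allowed. That rate is informative for $N\gtrsim d$. Our one-step inequality has no step-size restriction, which permits the pointwise and KL statements.

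**Convexity and Gradient Flows.** Besov time regularity of order $3/2$ is known for evolution inequalities in Hilbert space [Savaré, 1996]. Telescoping estimates for convex gradient flows are developed by Nochetto et al. [2000]. The HWI inequality [Otto and Villani, 2000] gives a lower bound on displacement along the heat flow, comparable to the one we use. Combining Jensen's inequality with inf-convolution is standard in weak optimal transport [Gozlan and Juillet, 2020].

**Lower Bounds.** Sharp denoising transitions of random codes are classical [Merhav et al., 2010]. Xun and Price [2026] prove that $\widetilde\Omega(\sqrt d)$ queries to an approximate score are necessary for sampling. Our lower bound is geometric and holds even with full knowledge of the target.

## B Proofs in Section 3

### B.1 Proof of Proposition 3.1

Differentiate $x_t=\sigma_t\psi_{\tau_t}$ twice:
$$\ddot x=\ddot\sigma\psi+(2\dot\sigma\dot\tau+\sigma\ddot\tau)v+\sigma\dot\tau^2\partial_\tau v.$$
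Since $\mu=\sigma\tau$, the first two terms equal $\ddot\mu v+\ddot\sigma(\psi-\tau v)=u^2(x_t,t)$. This proves the identity.

If the defect vanishes on an interval, then $v_a=v_b$ for some $0<a<b$. Thus $M(a)=M(b)$ by (2.2). The pair $(Y_b,Y')$ in (2.3) has a positive density on $\mathbb R^{2d}$, so $m_b$ is constant and $\Sigma_b=0$. Every posterior has the same support as $q$. Hence $q$ is a point mass. □

### B.2 Proof of Theorem 3.1

Write $T=T_{a,b}$ and $\phi=h\phi_a$, so that $T=\mathrm{id}+\nabla\phi$. Define
$$\phi^\sharp(w)=\min_y\Big\{\phi(y)+\tfrac12|y-w|^2\Big\}.$$
The minimized expression is jointly convex in $(y,w)$, so $\phi^\sharp$ is convex. Both $\phi$ and $\phi^\sharp$ are Lipschitz, so all expectations below are finite.

**Step 1: Duality.** The minimizer is $y=T^{-1}(w)$. Strong convexity in $y$ gives
$$\tfrac12|y-w|^2\ge\phi^\sharp(w)-\phi(y)+\tfrac12|y-T^{-1}(w)|^2.$$
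Insert $(y,w)=(\psi_a,\psi_b)$ and take expectations. The two potential terms depend only on the marginals. Therefore
$$\tfrac12h^2\|\bar v\|^2\ge\mathbb E\phi^\sharp(Y_b)-\mathbb E\phi(Y_a)+\tfrac12\|\psi_a-T^{-1}(\psi_b)\|^2.$$

**Step 2: Changing the coupling.** Under the interpolant coupling, $Y_b=Y_a+hX$, so $\mathbb E[Y_b\mid Y_a]=T(Y_a)$. By Jensen's inequality,
$$\mathbb E\phi^\sharp(Y_b)\ge\mathbb E\phi^\sharp(T(Y_a))=\mathbb E\phi(Y_a)+\tfrac12h^2\|v_a\|^2.$$
Combining the two steps,
$$h^2\|\bar v\|^2\ge h^2\|v_a\|^2+\|\psi_a-T^{-1}(\psi_b)\|^2.\tag{B.1}$$
In particular $\|\bar v\|\ge\|v_a\|$.

**Step 3: Variance identity.** Since $\bar v$ is the time average of $v$,
$$\int_a^b\|v_\tau-\bar v\|^2d\tau=\int_a^b\|v_\tau\|^2d\tau-h\|\bar v\|^2.$$
Apply (B.1), and use $\|v_\tau\|^2-\|v_a\|^2=M(a)-M(\tau)$. This gives (3.1). □

### B.3 Proof of Theorem 3.2

**Part (a).** Put $\Delta_i=M(ih)-M((i+1)h)$. Let $\bar v$ be the average of $v$ over $[ih,(i+2)h]$. By (3.1),
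$$\int_{ih}^{(i+1)h}\|v_{\tau+h}-v_\tau\|^2d\tau\le2\int_{ih}^{(i+2)h}\|v_\tau-\bar v\|^2d\tau\le2h(2\Delta_i+\Delta_{i+1}).$$
Sum over $i\ge0$ and use $\sum_i\Delta_i\le V$.

**Part (b).** Let $a=\tau_t$ and $b=\tau_{t+\delta}$, so that $b-a\le A\delta$. Since $\sigma_{t+\delta}\le1$,
$$\|x_{t+\delta}-\sigma_{t+\delta}T_{a,b}(\psi_a)\|\le\int_0^{A\delta}\|v_{a+s}-v_a\|\,ds.$$
Take the $L^2(dt)$ norm, using $dt\le A\,da$, Minkowski's inequality and part (a). The result is at most
$$\sqrt A\int_0^{A\delta}\sqrt{6Vs}\,ds\le2A^2\sqrt V\,\delta^{3/2}.$$
It remains to compare the two steps in (2.4). Taylor's theorem for $\mu$ and $\sigma$, together with $\|m_a(\psi_a)\|\le\|X\|$ and $\|g_a(\psi_a)\|\le\sqrt d$, gives the second term. □

## C Proof of Theorem 4.1

On the straight path, $1-t=(1+\tau)^{-1}$ and $dt=(1+\tau)^{-2}d\tau$. If $\tilde\psi_\tau$ is affine in $\tau$, then $\tilde x_t=(1-t)\tilde\psi_\tau$ is affine in $t$, because $(1-t)\tau=t$.

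**The first $N-1$ intervals.** Let $[a,b]$ be the $\tau$-interval corresponding to $[t_i,t_{i+1}]$, and put $k=N-i\ge2$. Then $1+a=(N/k)^3$, and
$$h=b-a\le3N^3(k-1)^{-4}\le48N^3k^{-4}.$$
Let $\tilde\psi$ interpolate $\psi$ linearly on $[a,b]$. Their difference vanishes at both ends and has derivative $v-\bar v$. Wirtinger's inequality and (3.1) give
$$\int_{t_i}^{t_{i+1}}\|x_t-\tilde x_t\|^2dt\le\frac{h^3\,(M(a)-M(b))}{\pi^2(1+a)^4}\le\frac C{N^3}\big(M(a)-M(b)\big).$$
These bounds sum to at most $CV/N^3$.

**The last interval.** Let $a$ correspond to $t_{N-1}$, and put $\tilde\psi_\tau=\psi_a+(\tau-a)\mathbb EX$. Since $\|v_\tau-\mathbb EX\|\le\sqrt V$,
$$\|x_t-\tilde x_t\|\le(1-t)\tau\sqrt V\le\sqrt V.$$
This interval has length $N^{-3}$, so it contributes at most $V/N^3$.

The curve $\tilde x$ lies in the span of $N+1$ vectors. Taking $N=n-1$ bounds $\mathcal W_n$. □

## D Proof of Theorem 4.2

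The target is a product of blocks. Each block makes its part of the trajectory turn sharply at a prescribed time. Different blocks turn in orthogonal directions.

### D.1 Auxiliary Lemma

**Lemma D.1** (A Sharp Transition). For every integer $D\ge1$ and every $\theta\in[1,2]$, there is a finitely supported law on $\mathbb R^D$, with $|X|\le\sqrt D$, such that
$$\int_1^\theta\Big\|v_\tau-\frac{\tau}{1+\tau^2}\psi_\tau\Big\|^2d\tau\le4\sqrt D.\tag{D.1}$$
Moreover, for $s>0$,
$$M(\theta+s)\le\frac{4\sqrt D}s,\qquad M(\theta-s)\ge\frac D5-\frac{4\sqrt D}s,\tag{D.2}$$
where the second inequality requires $\theta-s\ge1$.

*Proof.* Let $L=\lceil(1+\theta^2)^{D/2}\rceil$. Draw $c_1,\dots,c_L$ independently from $N(0,I_D)$ conditioned on $|c|^2\le D$. This event has probability at least $1/2$, since the median of $\chi^2_D$ is below $D$. The points are almost surely distinct. Let $X$ be uniform on them, and put $Y=Z+\theta X$.

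Let $\varphi$ and $\varphi_*$ be the densities of $N(0,I_D)$ and $N(0,(1+\theta^2)I_D)$. For each $y$ we have $\mathbb E\varphi(y-\theta c_l)\le2\varphi_*(y)$. Average the conditional entropy over the points, and apply Jensen's inequality to the $L-1$ points other than $X$:
$$\mathbb E\,H(X\mid Y)=\mathbb E\log\sum_l\frac{\varphi(Y-\theta c_l)}{\varphi(Z)}\le\mathbb E\log\Big(1+\frac{2L\varphi_*(Y)}{\varphi(Z)}\Big)\le\log5+\mathbb E|\xi|,$$
where
$$\xi=\frac{|Z|^2}2-\frac{|Y|^2}{2(1+\theta^2)}.$$
For an unconditioned Gaussian $X$, the variable $\xi$ is centered with variance $D\theta^2/(1+\theta^2)\le D$. Conditioning multiplies $\mathbb E|\xi|$ by at most two. So some choice of points has $H(X\mid Y)\le\log5+2\sqrt D\le4\sqrt D$. Fix it.

Put $\varepsilon(\tau)=D/(1+\tau^2)-M(\tau)$. We have
$$I(X;Y_\theta)\ge\tfrac D2\log(1+\theta^2)-4\sqrt D,\qquad I(X;Y_\tau)\le\log L\ \text{ for all }\tau.$$
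The I-MMSE identity then gives
$$\int_0^\theta\tau\varepsilon(\tau)\,d\tau\le4\sqrt D,\qquad\int_\theta^\infty\tau M(\tau)\,d\tau\le4\sqrt D.$$

The linear estimator $\tau Y_\tau/(1+\tau^2)$ has squared error at most $D/(1+\tau^2)$. By orthogonality of conditional expectation,
$$\Big\|v_\tau-\frac\tau{1+\tau^2}\psi_\tau\Big\|^2\le\varepsilon(\tau).$$
In particular $\varepsilon\ge0$, and (D.1) follows. For (D.2), use monotonicity of $M$ on $[\theta,\theta+s]$ and on $[\theta-s,\theta]$, together with $1+\tau^2\le5$ for $\tau\le2$. □

### D.2 Main Proof of Theorem 4.2

Let $B=\lfloor d^{1/3}\rfloor$ and $D=B^2$, so that $d/8\le BD\le d$. Let $q$ be the product of $B$ laws from Lemma D.1, with thresholds
$$\theta_k=1+\frac{k-1/2}B,\qquad k=1,\dots,B.$$
Set the remaining coordinates to zero. The flow splits into blocks $\psi^k$ with velocities $v^k$ and errors $M_k$. We have $|v^k|\le\sqrt D$, and the remaining coordinates have zero velocity.

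Fix a large universal integer $\Gamma$. The constants $C$ below do not depend on it. Suppose $n\le B/\Gamma^2$, and put $J=\Gamma n$ and $h=1/J$. Then
$$h\le1/\Gamma,\qquad Bh\ge\Gamma,\qquad\sqrt D/h\le D/\Gamma.\tag{D.3}$$

**Step 1: Test vectors.** Split $[1,2)$ into $J$ half-open windows $\Omega_j$ of length $h$. Split each window into seven equal pieces. Let $\chi_j^-$ and $\chi_j^+$ be symmetric tent functions of integral one on the second and sixth pieces. Put $\chi_j=\chi_j^+-\chi_j^-$. Then
$$\int\chi_j=0,\qquad\int|\chi_j|=2,\qquad\int\chi_j^2\le\frac Ch,\qquad\int(\chi_j')^2\le\frac C{h^3}.$$
Define $w_j=\int\chi_jv\,d\tau=-\int\chi_j'\psi\,d\tau$. If $P$ is the orthogonal projection onto a subspace $U$, Cauchy–Schwarz gives
$$\sum_j|(I-P)w_j|^2\le\frac C{h^3}\int_1^2\operatorname{dist}(\psi_\tau,U)^2d\tau.\tag{D.4}$$
Write $w_j^k$ for block $k$ of $w_j$. Decompose $w_j=w_j^{\rm in}+w_j^{\rm out}$, where $w_j^{\rm in}$ keeps the blocks with $\theta_k\in\Omega_j$.

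**Step 2: The vectors $w_j^{\rm in}$ are large.** Suppose $\theta_k$ lies in the fourth piece of $\Omega_j$. Let $\alpha$ be the right end of the second piece, and let $\beta$ be the left end of the sixth. Both are at distance at least $h/7$ from $\theta_k$. By (D.2) and (D.3),
$$M_k(\beta)\le28D/\Gamma,\qquad M_k(\alpha)\ge D/5-28D/\Gamma.$$
For large $\Gamma$, (2.2) gives $\|v^k_\beta\|^2-\|v^k_\alpha\|^2\ge D/10$. Hence
$$\|v^k_\beta\|-\|v^k_\alpha\|\ge\sqrt D/20.$$

Since $\|v^k_\tau\|$ is nondecreasing, $\|\int\chi_j^-v^k\|\le\|v^k_\alpha\|$. Let $\bar v$ be the average of $v^k$ over the sixth piece. Theorem 3.1 gives
$$\|\bar v\|\ge\|v^k_\beta\|,\qquad\Big\|\int\chi_j^+(v^k-\bar v)\Big\|^2\le CM_k(\beta)\le CD/\Gamma.$$
Thus $\|w_j^k\|\ge\sqrt D/40$ for large $\Gamma$.

Each fourth piece contains at least $Bh/7-1\ge Bh/14$ thresholds. Therefore
$$\sum_j\|w_j^{\rm in}\|^2\ge c_0BD,\qquad c_0=1/22400.\tag{D.5}$$

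**Step 3: The vectors $w_j^{\rm out}$ are small.** Fix a block $k$.

First consider windows to the left of the one containing $\theta_k$. Write $v^k=f+e$, where $f_\tau=\tau\psi^k_\tau/(1+\tau^2)$. On $[1,2]$ we have $\|\psi^k_\tau\|\le\sqrt{5D}$, so $\|\partial_\tau f\|\le C\sqrt D$. Since $\int\chi_j=0$,
$$\|w_j^k\|^2\le Ch^2D+\frac Ch\int_{\Omega_j}\|e_\tau\|^2d\tau.$$
By (D.1) and (D.3), these terms sum to at most $ChD+C\sqrt D/h\le CD/\Gamma$.

Next consider windows to the right. Let $[a_j,b_j]$ be the convex hull of the support of $\chi_j$. Subtracting the average of $v^k$ over this interval does not change $w_j^k$. Theorem 3.1 therefore gives
$$\|w_j^k\|^2\le C\big(M_k(a_j)-M_k(b_j)\big).$$
These intervals are disjoint and lie to the right of $\theta_k+h/7$. So the terms sum to at most $CM_k(\theta_k+h/7)\le CD/\Gamma$.

Summing over $k$,
$$\sum_j\|w_j^{\rm out}\|^2\le CBD/\Gamma.\tag{D.6}$$

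**Step 4: No small subspace captures the $w_j^{\rm in}$.** These vectors are supported on disjoint blocks, so they are orthogonal. Each window contains at most $2Bh$ thresholds, and $|w_j^k|\le2\sqrt D$. Thus $|w_j^{\rm in}|^2\le8BDh$.

For any projection $P$ of rank at most $n$, orthogonality gives
$$\sum_j|Pw_j^{\rm in}|^2\le n\max_j|w_j^{\rm in}|^2\le8BD/\Gamma.$$
Consequently
$$\sum_j|(I-P)w_j|^2\ge\frac12\sum_j|w_j^{\rm in}|^2-\frac{4BD}\Gamma-\sum_j|w_j^{\rm out}|^2.$$
The right side does not depend on $P$. By (D.5) and (D.6), its expectation is at least $c_0BD/4$ once $\Gamma$ is large enough. Now (D.4) yields
$$\mathbb E\inf_{\dim U\le n}\int_1^2\operatorname{dist}(\psi_\tau,U)^2d\tau\ge ch^3BD\ge\frac{c'd}{n^3}.$$

Finally, $\tau\in[1,2]$ corresponds to $t\in[1/2,2/3]$. There,
$$\operatorname{dist}(x_t,U)^2dt=(1+\tau)^{-4}\operatorname{dist}(\psi_\tau,U)^2d\tau\ge3^{-4}\operatorname{dist}(\psi_\tau,U)^2d\tau.$$
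The condition $n\le B/\Gamma^2$ holds whenever $n\le d^{1/3}/(2\Gamma^2)$. The matching upper bound is Theorem 4.1, since $V\le d$. □

### D.3 Proof of Corollary 4.1

Suppose such an $A$ exists. Fix $N\ge4$, choose $d$ with $N(K+1)\le cd^{1/3}$, and take the target of Theorem 4.2.

Use a grid of spacing $1/N$ with a uniformly random offset. For $t\in[1/2,2/3]$, let $t'$ be the preceding grid point, and put $\tilde x_t=S_{t',t-t'}(x_{t'})$. At most $N$ cells meet this interval, so $\tilde x$ spans at most $N(K+1)$ dimensions.

For fixed $t$, the gap $t-t'$ is uniform on $[0,1/N)$. Averaging over the offset gives
$$\frac{cd}{N^3(K+1)^3}\le N\int_0^{1/N}\!\!\int_{1/4}^{2/3}\|x_{t+\delta}-S_{t,\delta}(x_t)\|^2dt\,d\delta\le A\,d\,N^{-2s}.$$
This is false for large $N$.

The last claim is Theorem 3.2(b) on $[1/4,11/12]$, where $A_K=0$ for the straight path. □

## E Proof of Theorem 4.3 and Proposition 4.1

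Put
$$\ell_\tau(y)=\log\big((2\pi)^{d/2}p_\tau(y)\big)=\log\mathbb E\,e^{-|y-\tau X|^2/2}\le0.$$

### E.1 Auxiliary Lemma

**Lemma E.1** (One-Step Inequality). Let $0\le a<b$ and $y,\hat m\in\mathbb R^d$. Put
$$y'=y+(b-a)\hat m,\qquad\hat g=y-a\hat m,\qquad\kappa=1-a/b.$$
Then
$$\ell_b(y')-\ell_a(y)\le\frac\kappa2\big(|\hat g|^2-|g_b(y')|^2\big)-\frac{b^2-a^2}2\operatorname{tr}\Sigma_b(y').\tag{E.1}$$
In particular, for every $b>0$ and every $y'$,
$$\ell_b(y')\le-\tfrac12|g_b(y')|^2-\tfrac12b^2\operatorname{tr}\Sigma_b(y').\tag{E.2}$$

*Proof.* Let $\mathbb E'$ denote expectation given $Y_b=y'$. Write $m',g',\Sigma'$ for the posterior quantities there. We have
$$e^{\ell_a(y)-\ell_b(y')}=\mathbb E'\exp\Big(\tfrac12|y'-bX|^2-\tfrac12|y-aX|^2\Big).$$
Jensen's inequality gives
$$\ell_b(y')-\ell_a(y)\le\tfrac12|y-am'|^2-\tfrac12|g'|^2-\frac{b^2-a^2}2\operatorname{tr}\Sigma'.$$
Direct substitution shows that $y-am'=\kappa\hat g+(1-\kappa)g'$. Convexity of $|\cdot|^2$ now gives (E.1).

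For (E.2), take $a=0$ and $\hat m=0$, and use $\ell_0(y)=-|y|^2/2$. □

### E.2 Main Proof

We treat the fields $\hat m_i$ of Proposition 4.1. Exact fields are the special case $\mathcal E_i=0$.

Each step is the gradient of a strongly convex $C^2$ function, hence a diffeomorphism. So every $y$ is the endpoint of a unique path $y_0,\dots,y_N$. Along this path, abbreviate
$$g_i=g_{\tau_i}(y_i),\qquad\hat g_i=\hat g_i(y_i),\qquad b_i=\tau_i^2\operatorname{tr}\Sigma_{\tau_i}(y_i)\ge0.$$
Put $h_i=\tau_{i+1}-\tau_i$ and $r=2\rho-1$.

**Step 1: The target density.** Sum (E.1) over the $N$ steps, and add (E.2) at $(\tau_0,y_0)$. The terms in $|g_i|^2$ telescope because $\kappa$ is the same at every step. After dropping nonpositive terms,
$$\ell_{\tau_N}(y)\le-\frac{1-\kappa}2|g_0|^2-\frac{1-\rho^{-2}}2\sum_{i<N}b_i+\frac\kappa2\sum_{i<N}\big(|\hat g_i|^2-|g_i|^2\big).$$
We have $r(1-\kappa)=1+\kappa$. We also have $r(1-\rho^{-2})/2\ge\rho-1$, because $(2\rho-1)(\rho+1)\ge2\rho^2$. Multiplying by $r$ gives
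$$r\,\ell_{\tau_N}(y)\le-\frac{1+\kappa}2|g_0|^2-(\rho-1)\sum_{i<N}b_i+\frac{r\kappa}2\sum_{i<N}\big(|\hat g_i|^2-|g_i|^2\big).\tag{E.3}$$

**Step 2: The sampler density.** Let $\hat\ell=\log((2\pi)^{d/2}\hat p)$. For a symmetric $H\succeq0$ we have $\log\det(I+H)\le\operatorname{tr}H$. Also $h_i\operatorname{div}m_{\tau_i}(y_i)=(\rho-1)b_i$. The change of variables formula yields
$$\hat\ell(y)\ge-\tfrac12|y_0|^2-(\rho-1)\sum_{i<N}b_i-\sum_{i<N}h_i\operatorname{div}(\hat m_i-m_{\tau_i})(y_i).\tag{E.4}$$

**Step 3: Cancellation.** Subtract (E.3) from (E.4). The posterior variances cancel, leaving
$$\hat\ell(y)-r\,\ell_{\tau_N}(y)\ge\frac{1+\kappa}2|g_0|^2-\tfrac12|y_0|^2-\sum_{i<N}\mathcal E_i(y_i).$$
Since $|y_0-g_0|\le\tau_0R$,
$$|y_0|^2\le(1+\kappa)|g_0|^2+(1+1/\kappa)\tau_0^2R^2.$$
Using $\kappa\le1$, we obtain
$$\hat\ell(y)\ge r\,\ell_{\tau_N}(y)-\frac{\tau_0^2R^2}\kappa-\sum_{i<N}\mathcal E_i(y_i).$$
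As $r-1=2(\rho-1)$, this proves (4.1) and Proposition 4.1.

**Step 4: Integration.** Take exact fields, and let $F(y)\ge0$ be the right side of (4.1). Then $\mathrm{KL}(p\|\hat p)\le\mathbb E_pF$. Also,
$$\mathrm{TV}(p,\hat p)=\mathbb E_p(1-\hat p/p)_+\le\mathbb E_p(1-e^{-F})\le\mathbb E_pF.$$

With the stated choice of $\tau_0$, we have $\tau_N^2R^2/d\le e^{2\Lambda}$. The Gaussian channel capacity bound and $\Lambda\ge1$ give
$$-\mathbb E_p\,\ell_{\tau_N}=\frac d2+I(X;Y_{\tau_N})\le\frac d2\big(1+\log(1+e^{2\Lambda})\big)\le2d\Lambda.$$
Since $\rho=e^{\Lambda/N}$ and $\Lambda\le N$, we have $\rho-1\le2\Lambda/N$ and $\kappa\ge\Lambda/(2N)$. Therefore
$$\mathbb E_pF\le\frac{8d\Lambda^2}N+\frac{2d}{N\Lambda}\le\frac{10d\Lambda^2}N.$$
This proves (4.2). □
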